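\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Quantum Private Information Retrieval\\ on Forests with a Single Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ entangled, non-colluding servers whose storage graph is a forest with at least two trees and no isolated vertices. Nomeir and Ulukus showed that, for every prime $p>N$, a GHZ state and one $p$-dimensional qudit from each server achieve the rate $3/N$ with zero error. We give a simpler proof through a simpler scheme. The user cuts the forest at the desired edge, picks one side by tossing a coin, and tells each server whether it lies on that side. Privacy is immediate, and one cancellation identity yields all three message symbols. A change of signs extends the scheme to every odd prime. Separately, we show that for odd $p$ and $m\ge3$ the matching $mK_2$ has zero-error quantum capacity $2/m$ with fixed download sizes, which includes their result for $3K_2$.
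\end{abstract}

\section{Introduction}\label{sec:intro}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers and hides its index from each of them. A scheme is judged by its rate, the number of desired symbols obtained per downloaded symbol. When every server holds every message, the best rate was determined in \cite{sunjafar}.

Quantum communication can raise the rate. Dense coding \cite{dense} and its multiparty form \cite{multidense} convey classical symbols by local Pauli operations on an entangled state. Entanglement among the servers has been applied to PIR in this way, see e.g., \cite{songhayashi}, and the $N$-sum box \cite{nsumbox} gives a general linear description of such protocols.

Graph PIR \cite{raviv} drops the assumption of full replication. The servers are the vertices of a graph, and a message is held only by the endpoints of its edge. The scheme of \cite{raviv} cancels undesired messages by giving their two copies opposite signs. The capacity-achieving scheme for paths in \cite[Construction~1]{kong} collects a different message symbol from each side of the desired edge.

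Recently, Nomeir and Ulukus \cite{NU} obtained the quantum rate $3/N$ for forests with at least two trees and no isolated vertices, using a GHZ state of prime dimension $p>N$. This improves on the rate $2/N$ that they derive from the general scheme of \cite{liujia}. Their proof, the only earlier one we know of, hides the desired edge by drawing a random invertible $3\times3$ matrix for every edge. In this paper, we prove their theorem with one random bit in total. The observation is that the hiding need not be done edge by edge. Every edge of a forest is a cut, and a server learns nothing from being told whether it lies on a \emph{random side} of a cut. Each server can therefore merge its messages into one fixed vector before it is queried.

The other ingredients are known. From \cite{NU} we keep the GHZ encoding, the sums over the two sides of the desired edge, and the use of a second tree to remove a common shift. Letting two disjoint groups of servers play two randomly assigned roles is an idea from the PIR codes of Fazeli, Vardy and Yaakobi \cite{fvy}. Our proof uses no result from these papers.

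Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. The whole proof of the forest theorem is in Section~\ref{sec:scheme}, and Section~\ref{sec:example} works through an example. Section~\ref{sec:matching}, which is independent of that proof, treats matchings.

\textit{Notations:} For a prime $p$, the field of order $p$ is $\F_p$, and $\omega=e^{2\pi\mathrm i/p}$. The Pauli operators on a $p$-dimensional qudit are $X(b)\ket t=\ket{t+b}$ and $Z(a)\ket t=\omega^{at}\ket t$. We write $\one=(1,\ldots,1)\in\F_p^N$. For a set $\cS$ of servers, $\cS^c$ is its complement, and $w(\cS)=\sum_{n\in\cS}w_n$ for any family $(w_n)$ indexed by the servers.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{NU}. A public graph $G=(V,E)$ has $N$ vertices, the servers. Each edge $e$ carries a message $W_e$, stored at both of its endpoints. The messages are independent and uniform on $\F_p^L$, and $\mathcal W_n$ denotes those stored at server $n$.

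The user wants $W_\theta$, where $\theta$ is the value of a uniformly random edge $\Theta$, and sends a query $Q_n$ to each server $n$. The index and the queries are jointly independent of the messages. Servers do not collude, and privacy means
\begin{align}\label{eq:privacy}
 I(\Theta;\mathcal W_n,Q_n)=0,\qquad n\in V.
\end{align}
The servers share an entangled state that does not depend on the messages, the index or the queries. Server $n$ computes an answer $A_n$ from $\mathcal W_n$ and $Q_n$, encodes it by a quantum operation on its own share, and sends one qudit. The user measures the received qudits and must output $W_\theta$ with probability one. The rate is $R_Q=L/N$.

In defining the capacity $C_Q$, we also let server $n$ send any fixed number $D_n$ of qudits. The rate is then $L/\sum_nD_n$, and $C_Q$ is its supremum over all schemes.

The graphs considered are forests
\begin{align}\label{eq:forest}
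 G=T_1\sqcup\cdots\sqcup T_c,\qquad c\ge2,
\end{align}
in which every tree $T_j$ has at least two vertices. The edges are given an arbitrary public orientation.

\section{Main Results}\label{sec:main}

The first theorem is \cite[Theorem~2]{NU}. Only its last sentence is new.

\begin{theorem}\label{thm:main}
Let $G$ be a forest as in \eqref{eq:forest} and let $p>N$ be prime. The rate
\begin{align}
 R_Q=\frac3N
\end{align}
is achieved in one round and with zero error by a PIR scheme in which the servers share one fixed $N$-party GHZ state and each sends exactly one $p$-dimensional qudit. Moreover, the user needs only one random bit, and each query is one bit.
\end{theorem}

\begin{corollary}\label{cor:odd}
The conclusion of Theorem~\ref{thm:main} holds for every forest as in \eqref{eq:forest} and every odd prime $p$.
\end{corollary}

Both are proved in Section~\ref{sec:scheme}. The next result, proved in Section~\ref{sec:matching}, uses a different entangled state. Its case $m=3$ is \cite[Theorem~3]{NU}, where the scheme is given over $\F_7$.

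\begin{theorem}\label{thm:matching}
Let $G=mK_2$ with $m\ge3$, and let $p$ be an odd prime. Then $C_Q=2/m=4/N$, and this rate is achieved with one qudit per server.
\end{theorem}

\begin{remark}[Comparison with \cite{NU}]
In \cite{NU}, a server receives two coefficient rows for each stored message. The rows are arranged in three patterns, according to whether the server is the tail of that edge, the head of an undesired edge, or the head of the desired edge. Privacy rests on these patterns having the same distribution. After measuring, the user solves for an offset, separates a sum of two coordinates, and inverts a random matrix. In our scheme there are no matrices and no per-edge queries, the endpoints of the desired edge need no special instructions, and the message symbols appear directly, up to sign. Our queries are strongly correlated across servers, which \eqref{eq:privacy} permits; we make no claim about colluding servers.
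\end{remark}

\section{Scheme for Theorem~\ref{thm:main}}\label{sec:scheme}

Take $L=3$, and let the servers share $p^{-1/2}\sum_{t\in\F_p}\ket{t\one}$. Server $n$ uses its storage only through the vector
\begin{align}\label{eq:flow}
 F_n=(x_n,y_n,z_n)=\sum_{e\text{ out of }n}W_e-\sum_{e\text{ into }n}W_e.
\end{align}
An edge with both ends in a set $\cS$ cancels in $F(\cS)$, so
\begin{align}\label{eq:cut}
 F(\cS)=\sum_{e\text{ leaving }\cS}W_e-\sum_{e\text{ entering }\cS}W_e.
\end{align}

\subsection{Queries and Encoding}

Let $\cA$ be the vertex set of the component of $G-\theta$ that contains the tail of $\theta$. Since $G$ has no cycle, $\theta$ leaves $\cA$, and no other edge joins $\cA$ to $\cA^c$. The user tosses a fair coin $\sigma\in\{1,-1\}$, and sets $\cU=\cA$ if $\sigma=1$ and $\cU=\cA^c$ otherwise. By \eqref{eq:cut},
\begin{align}\label{eq:sides}
 F(\cU)=\sigma W_\theta=-F(\cU^c).
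\end{align}

The query $Q_n$ tells server $n$ whether $n\in\cU$. Whatever $\theta$ and the messages are, this is a fair bit, which proves \eqref{eq:privacy}. The server sets
\begin{align}\label{eq:answer}
 A_n=(a_n,b_n)=\begin{cases}(z_n,x_n),&n\in\cU,\\(0,y_n),&n\notin\cU,\end{cases}
\end{align}
applies $X(b_n)Z(a_n)$ to its qudit, and sends it. With $b=(b_n)_{n\in V}$, the user receives
\begin{align}\label{eq:state}
 \frac1{\sqrt p}\sum_{t\in\F_p}\omega^{t\,z(\cU)}\ket{b+t\one}.
\end{align}

\subsection{Decoding}

Let $\cC$ be the vertex set of a tree that does not contain $\theta$. We have $F(\cC)=0$ by \eqref{eq:cut}, and $\cC$ lies entirely in $\cU$ or entirely in $\cU^c$. Hence $b$ lies in the hyperplane
\begin{align}
 H=\{h\in\F_p^N:h(\cC)=0\}.
\end{align}
Since $0<|\cC|<p$, we have $\one\notin H$, so every vector of $\F_p^N$ is $h+t\one$ for exactly one pair $(h,t)\in H\times\F_p$. The user applies the unitary relabeling $\ket{h+t\one}\mapsto\ket h\ket t$, which turns \eqref{eq:state} into
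\begin{align}\label{eq:product}
 \ket b\otimes\frac1{\sqrt p}\sum_{t\in\F_p}\omega^{t\,z(\cU)}\ket t.
\end{align}
Measuring the first factor in the computational basis and the second in the Fourier basis gives $b$ and $z(\cU)$ with certainty. Finally, $b(\cU)=x(\cU)$ and $b(\cU^c)=y(\cU^c)$, so \eqref{eq:sides} gives
\begin{align}\label{eq:decode}
 W_\theta=\sigma\bigl(b(\cU),\,-b(\cU^c),\,z(\cU)\bigr).
\end{align}
Three symbols have been retrieved from $N$ qudits, which proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{remark}
The measurement does not depend on $\theta$. It projects onto the vectors $p^{-1/2}\sum_t\omega^{st}\ket{h+t\one}$ with $h\in H$ and $s\in\F_p$, and adding a multiple of $\one$ to $h$ changes such a vector only by a phase. It is therefore the usual GHZ-basis measurement, as in \cite{NU}, and $\cC$ affects only the labels of its outcomes.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:odd}]
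Fix public signs $\epsilon_n=\pm1$ whose sum over each tree is $1$ or $2$. Let server $n$ apply $X(\epsilon_nb_n)Z(a_n)$. The vector $(\epsilon_nb_n)_{n\in V}$ lies in the hyperplane $\sum_{n\in\cC}\epsilon_nh_n=0$, which does not contain $\one$ because $p$ is odd. Using this hyperplane as $H$, the user obtains $z(\cU)$ and every $\epsilon_nb_n$, and then applies \eqref{eq:decode}.
\end{proof}

\section{Illustrative Example}\label{sec:example}

Take $p=7$ and five servers, with $W_1,W_2,W_3$ on the edges $1\to2$, $2\to3$ and $4\to5$. Write $W_e=(\alpha_e,\beta_e,\gamma_e)$. Then
\begin{align*}
 (F_1,\ldots,F_5)=(W_1,\,W_2-W_1,\,-W_2,\,W_3,\,-W_3).
\end{align*}
Table~\ref{tab:example} lists all the queries. Each server occurs in exactly one of the two choices of $\cU$ in every row, which is the privacy condition.

\begin{table}[h]
\centering
\caption{The sets used for each desired message.}
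\label{tab:example}
\begin{tabular}{|c|c|c|c|}
\hline
Desired & $\cU$ if $\sigma=1$ & $\cU$ if $\sigma=-1$ & $\cC$\\
\hline
$W_1$ & $\{1\}$ & $\{2,3,4,5\}$ & $\{4,5\}$\\
\hline
$W_2$ & $\{1,2\}$ & $\{3,4,5\}$ & $\{4,5\}$\\
\hline
$W_3$ & $\{4\}$ & $\{1,2,3,5\}$ & $\{1,2,3\}$\\
\hline
\end{tabular}
\end{table}

Suppose that $W_2$ is desired and $\sigma=1$. Then
\begin{align*}
 b=(\alpha_1,\,\alpha_2-\alpha_1,\,-\beta_2,\,\beta_3,\,-\beta_3),\qquad z(\cU)=\gamma_2.
\end{align*}
In each term $\ket{b+t\one}$ of \eqref{eq:state}, the last two coordinates average to $t$, which is how the relabeling separates $t$ from $b$. The user measures $b$ and $\gamma_2$, and computes $\alpha_2=b_1+b_2$ and $\beta_2=-(b_3+b_4+b_5)$.

\section{Proof of Theorem~\ref{thm:matching}}\label{sec:matching}

\emph{Achievability:} Index the edges by $i\in\mathbb Z_m$. Servers $u_i$ and $v_i$ store $W_i=(W_i^0,W_i^1)$, whose halves lie in $\F_p^2$. As $p$ is odd, we may relabel their two qudits by
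\begin{align}
 \ket{j+k}_{u_i}\ket{j-k}_{v_i}\mapsto\ket j_{i^+}\ket k_{i^-}.
\end{align}
In these coordinates, the shared state is a ring of $m$ Bell pairs $p^{-1/2}\sum_t\ket{t,t}$, joining $i^-$ to $(i+1)^+$ for each $i$. If $u_i$ applies $X(b)Z(a)$ and $v_i$ applies $X(b')Z(a')$, substitution shows that the effect on $i^+$ and $i^-$ is
\begin{align}\label{eq:sumdiff}
 X\bigl(\tfrac{b+b'}2\bigr)Z(a+a')\otimes X\bigl(\tfrac{b-b'}2\bigr)Z(a-a').
\end{align}

On the query $(q,\sigma)\in\{0,1\}\times\{1,-1\}$, a server storing $W_i$ applies $X(b)Z(a)$ with $(a,b)=\sigma W_i^q$ and sends its qudit. The user draws $(q,\sigma)$ uniformly. Server $v_\theta$ is sent $(1-q,\sigma)$, server $v_{\theta+1}$ is sent $(q,-\sigma)$, and all others are sent $(q,\sigma)$. Each query is uniform for every $\theta$, so \eqref{eq:privacy} holds.

Since $m\ge3$, the indices $\theta-1,\theta,\theta+1$ are distinct, and \eqref{eq:sumdiff} shows that $(\theta-1)^-$ and $(\theta+1)^+$ are left untouched. These are the Bell partners of $\theta^+$ and $\theta^-$. The $p^2$ states obtained by applying an operator $X(b)Z(a)$ to one half of a Bell pair are orthonormal, so two Bell measurements reveal $a\pm a'$ and $b\pm b'$ for the edge $\theta$. This gives $\sigma W_\theta^q$ and $\sigma W_\theta^{1-q}$, and the rate is $4/N$.

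\emph{Converse:} This is the cut argument of \cite{NU}, with the standard dense-coding bound written out. Fix $\theta=i$, the queries, and all messages except $W_i$. Let $\rho_w$ be the received state when $W_i=w$, and let $\{M_w\}$ be the decoding POVM. The qudits sent by $u_i$ and $v_i$ have total dimension $d=p^{D_{u_i}+D_{v_i}}$. By no-signaling, the reduced state $\tau$ of the other qudits does not depend on $w$.

Conjugating $\rho_w$ by each of the $d^2$ Pauli operators on the qudits from $u_i,v_i$ and averaging gives $(I_d/d)\otimes\tau$. One term of this average is $\rho_w/d^2$ and all terms are positive semidefinite, so $\rho_w\preceq d\,I_d\otimes\tau$. Zero-error decoding then implies
\begin{align}
 p^L=\sum_w\tr(M_w\rho_w)\le d\,\tr(I_d\otimes\tau)=d^2.
\end{align}
Thus $L\le2(D_{u_i}+D_{v_i})$. Summing over $i$ gives $mL\le2\sum_nD_n$, so no rate exceeds $2/m$.\hfill$\blacksquare$

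\end{document}
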